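\documentclass[reqno,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\sd}{\mathsf d}
\newcommand{\sn}{\mathsf n}
\newcommand{\sv}{\mathsf v}
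\newcommand{\dd}{\mathrm d}
\newcommand{\op}{o_{\bbP}(1)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{\overline{conv}}
\DeclareMathOperator{\GSE}{GSE}

\title{A Coordinate-Free Universality Theorem for the Free Energy\\ of Spherical Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Hamiltonians on the $N$-dimensional sphere that are sums of independent centered random polynomials of degree at most $P$, with arbitrary laws. We assume that the covariance converges, uniformly on the ball, to that of a mixed $p$-spin model, and that every summand of the energy per site has Bombieri (Hilbert--Schmidt) norm $O((\log N)^{-8P})$. We prove that the free energy at every temperature and the ground state energy then converge to their Gaussian values. If a deterministic polynomial of bounded Bombieri norm is added, both are given by a TAP-type variational formula. The bound on the summands cannot be relaxed to $o(1)$.

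As a consequence, the heavy-tailed theory known for i.i.d.\ monomial couplings extends to i.i.d.\ coefficients in \emph{every} orthonormal basis of the homogeneous polynomials. For centered coefficients of variance one, tails $o(t^{-2p})$ give the Parisi value, and tails $O(t^{-2p})$ give a random one-dimensional variational formula. For heavier tails that are symmetric and regularly varying, a single basis element determines the limit after rescaling.

We also show that the Parisi formula for the pure $p$-spin model holds for bounded, uncorrelated, standardized couplings with arbitrary dependence inside independent blocks of size $N(\log N)^{-16p}$. For the ground state energy, this can fail for blocks of size $O(N)$.
\end{abstract}

\tableofcontents

%=========================================================
\section{Introduction}
%=========================================================

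A spherical spin glass is a random polynomial on a sphere of high dimension. When the polynomial is Gaussian and its law is rotation invariant, the limiting free energy was computed by Crisanti and Sommers \cite{CS}, and their formula was proved by Talagrand \cite{Tal06} and Chen \cite{Chen}. At zero temperature it gives the asymptotic injective norm of a Gaussian symmetric tensor.

It is natural to ask how large the domain of attraction of this formula is. For Ising spins, independent couplings can be exchanged for Gaussian ones by Lindeberg's method \cite{CH,Cha}. On the sphere this argument breaks down at localized configurations. Sawhney and Sellke \cite{SS} overcame the difficulty and showed that i.i.d.\ $p$-spin couplings are in the Gaussian class when their tails are $o(t^{-2p})$, and that this condition is sharp. Kim \cite{Kim25,Kim26} described what happens otherwise. Below the exponent $2p$, the largest couplings form a non-intersecting monomial (NIM) model and determine the free energy. At the exponent $2p$, the largest coupling competes with a Gaussian bulk through a TAP-type formula.

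These theorems concern one particular way of being non-Gaussian: the coefficients of the monomials $\sigma_{i_1}\cdots\sigma_{i_p}$ are independent. Their proofs use this throughout, by separating the large and small coordinates of $\sigma$ and by showing that large couplings involve disjoint sets of spins. The sphere and the Gaussian model, however, have no preferred coordinates. The Gaussian Hamiltonian has i.i.d.\ coefficients in every orthonormal basis of polynomials, and the arguments above give no information if these coefficients are replaced by random signs in a general basis. This leaves two questions. Is the Parisi formula a central limit theorem, valid for general sums of small independent terms? And is the exponent $2p$, with its critical formula, special to monomials?

We answer both questions for polynomials of fixed degree. Suppose that $H_N$ is a sum of independent centered polynomials and has asymptotically the covariance of a mixed $p$-spin model. A direct application of Lindeberg's method requires every summand to contribute $o(1)$ to the energy. We show that a summand may have size $N/\mathrm{polylog}(N)$, measured in the rotation-invariant Bombieri norm. Nothing is assumed about its rank, support or symmetry. Since the total energy is of order $N$, this is the largest size possible up to logarithms.

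\smallskip
\noindent
\textbf{A conceptual summary.}
\begin{itemize}[leftmargin=2em]
\item \emph{Lindeberg principle} (Theorem \ref{thm:main}). Summands that are small in the above sense and have an asymptotically isotropic total covariance behave like a Gaussian bulk. This remains true in the presence of a deterministic spike of Bombieri norm $O(N)$.
\item \emph{Every basis} (Theorem \ref{thm:basis}). The Gaussian, critical and extremal formulas of \cite{SS,Kim26} hold for i.i.d.\ coefficients in any orthonormal basis (symmetric and regularly varying in the extremal regime). The basis enters only through the maxima of its elements and their negatives.
\item \emph{Dependent couplings} (Corollary \ref{cor:block}). Bounded uncorrelated couplings may be dependent within blocks of size $N/\mathrm{polylog}(N)$, but not of size $O(N)$.
\end{itemize}

\smallskip
\noindent
\textbf{Related work and connections.}

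\smallskip
\textbf{Sums of independent matrices and tensors.}
Brailovskaya and van Handel \cite{BvH} proved that the spectrum of a sum of small independent matrices is close to that of the Gaussian matrix with the same covariance. For quadratic forms their theorem is stronger than ours: it allows any covariance and measures the summands in operator norm. It rests on traces and resolvents, which are not available for the injective norm in degree $p\ge3$. In higher degree there are bounds up to constant, logarithmic or polynomial factors, both for tensor series \cite{Lat,BGJLR,AA} and for tensors with independent entries \cite{Boe,LP}; see also the moment method of \cite{DM}. Free energy universality for tensor estimation, with independent observations and bounded spins, is proved in \cite{ZR}. We know of no earlier result that identifies the limit for general sums of independent tensors of order $p\ge3$ at the scale considered here.

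\smallskip
\textbf{Origins of the method.}
Covering the sphere by subexponentially many pieces, and treating a non-Gaussian external field by rotation invariance, are ideas from \cite{SS}. The slice formula and the reduction to non-intersecting spikes come from \cite{Kim25,Kim26}, and ultimately from Subag's TAP approach \cite{Sub}. The distinction between light and heavy terms goes back to Kahn and Szemer\'edi \cite{FKS}. Our partitions are built from Gaussian shifts, as in the dual Sudakov inequality and in \cite{Lat,AA}. We add two ingredients: a second-order version of this covering, and an adaptive chaining which turns the non-Gaussian part of the disorder into a martingale of external fields. The resulting recursion resembles the incremental algorithms of \cite{Bol,EMS}.

%=========================================================
\section{Model, normalization, and main results}\label{sec:model}
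%=========================================================

\subsection{Polynomial Hamiltonians}

Let $B$ and $S$ be the unit ball and unit sphere of $\R^N$, and let $\mu$ be the uniform probability measure on $S$. We write a Hamiltonian as $H_N(\sigma)=NX(\sigma/\sqrt N)$, so that $X$ is the energy per site. Its free energy and ground state energy are
\[
F_{N,\beta}(X)=\frac1N\log\int_Se^{N\beta X(x)}\,\dd\mu(x),\qquad \GSE_N(X)=\max_{x\in S}X(x).
\]
Fix $P\ge2$, and let $\cH$ be the space of real polynomials on $\R^N$ of degree at most $P$. Every $f\in\cH$ can be written as $f(x)=\sum_{p=0}^P\ip{A_p}{x^{\otimes p}}$ with symmetric tensors $A_p$. Its \emph{Bombieri norm} and its sup norm are defined by
\[
\norm f^2=\sum_{p=0}^P\norm{A_p}_{\rm HS}^2,\qquad \norm f_\infty=\max_B|f|.
\]
The homogeneous polynomials of degree $p$ form a subspace of dimension $N_p=\binom{N+p-1}{p}$. Every orthonormal basis $(\phi_i)$ of this subspace satisfies
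\begin{equation}\label{eq:parseval}
\sum_i\phi_i(x)\phi_i(y)=\ip xy^p .
\end{equation}

\subsection{Gaussian reference model}

A \emph{mixture} is a polynomial $\xi(t)=\sum_{p=1}^P\gamma_p^2t^p$. Let $G_\xi$ be the centered Gaussian polynomial with $N\bbE G_\xi(x)G_\xi(y)=\xi(\ip xy)$. By \cite{Tal06,Chen}, the limits
\[
\cP(\xi)=\lim_{N\to\infty}\bbE F_{N,1}(G_\xi),\qquad
\cE(\xi)=\lim_{\beta\to\infty}\beta^{-1}\cP(\beta^2\xi)=\lim_{N\to\infty}\bbE\GSE_N(G_\xi)
\]
exist and are given by the Crisanti--Sommers/Parisi formula. As in \cite{Kim26}, the mixture on a slice is
\[
\eta_q(t)=\xi(q+(1-q)t)-\xi(q),\qquad q\in[0,1].
\]

\subsection{Lindeberg sums}

\begin{defn}\label{def:lind}
A sequence $X_N=\sum_if_{N,i}$ of finite sums of independent centered random elements of $\cH$ is a \emph{Lindeberg sum with mixture $\xi$} if, for some constant $A$,
\begin{gather}
\norm{f_{N,i}}\le A(\log N)^{-8P}\quad\text{almost surely, for all $i$},\tag{L1}\label{L1}\\
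\sup_{x,y\in B}\bigl|N\,\bbE X_N(x)X_N(y)-\xi(\ip xy)\bigr|\longrightarrow0 .\tag{L2}\label{L2}
\end{gather}
\end{defn}

The number of summands and their laws are otherwise arbitrary.

\subsection{Main theorems}

\begin{thm}[Lindeberg principle with a spike]\label{thm:main}
Let $X_N$ be a Lindeberg sum with mixture $\xi$, and let $D_N\in\cH$ be deterministic with $\sup_N\norm{D_N}<\infty$. Then, for every $\beta>0$,
\begin{align}
F_{N,\beta}(X_N+D_N)&=\max_{|m|<1}\Bigl\{\beta D_N(m)+\frac12\log(1-|m|^2)+\cP(\beta^2\eta_{|m|^2})\Bigr\}+\op,\label{eq:mainF}\\
\GSE_N(X_N+D_N)&=\max_{|m|\le1}\bigl\{D_N(m)+\cE(\eta_{|m|^2})\bigr\}+\op.\label{eq:mainG}
\end{align}
In particular, $F_{N,\beta}(X_N)\to\cP(\beta^2\xi)$ and $\GSE_N(X_N)\to\cE(\xi)$ in probability.
\end{thm}

\begin{rem}
Condition \eqref{L1} cannot be replaced by $\norm{f_{N,i}}=o(1)$. Take $X_N=d^{-1/2}\sum_{i,j}\varepsilon_{ij}x_ix_j$, where the $\varepsilon_{ij}$ are i.i.d., equal to $\pm1$ with probability $d/2N$ each and to $0$ otherwise. Then \eqref{L2} holds with $\xi=t^2$, and the summands have norm at most $d^{-1/2}$. If $1\ll d\ll\log N$, the underlying graph has vertices of degree much larger than $d$, and the ground state energy diverges. So the best exponent in \eqref{L1} lies between $1/2$ and $8P$.
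\end{rem}

We turn to heavy tails. For $2\le p\le P$, let $(\phi_{p,i})_{i\le N_p}$ be \emph{any} orthonormal basis of the homogeneous polynomials of degree $p$. Let the $J_{p,i}$ be independent, with $J_{p,i}$ distributed as a variable $J_p$ that does not depend on $N$. Each layer is assumed to be of one of two types.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item $\bbE J_p=0$, $\bbE J_p^2=1$, and $\sup_{t>0}t^{2p}\,\bbP(|J_p|>t)<\infty$. We set $b_{N,p}=\sqrt N$.
\item $J_p$ is symmetric with regularly varying tails of index $\alpha_p\in(0,2p]$, and the quantile $b_{N,p}=\inf\{t:\bbP(|J_p|>t)\le1/N_p\}$ satisfies $b_{N,p}/\sqrt N\to\infty$. The last condition is automatic if $\alpha_p<2p$.
\end{enumerate}
For constants $\gamma_p\ge0$, define
\[
f_{p,i}=\frac{\gamma_p}{b_{N,p}}J_{p,i}\phi_{p,i},\qquad X_N=\sum_{p,i}f_{p,i},\qquad
\Lambda_{N,p}=\max_i\max_{x\in B}f_{p,i}(x).
\]

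\begin{thm}[Heavy tails in an arbitrary basis]\label{thm:basis}
In this setting, let $\xi(t)=\sum\gamma_p^2t^p$, the sum being over the layers of type {\rm(a)}, and let $E_N(q)=\max_p\Lambda_{N,p}\,q^{p/2}$. Then, for every $\beta>0$,
\begin{align*}
F_{N,\beta}(X_N)&=\max_{q\in[0,1)}\Bigl\{\frac12\log(1-q)+\cP(\beta^2\eta_q)+\beta E_N(q)\Bigr\}+\op,\\
\GSE_N(X_N)&=\max_{q\in[0,1]}\bigl\{\cE(\eta_q)+E_N(q)\bigr\}+\op .
\end{align*}
If all layers are of type {\rm(a)} and $t^{2p}\,\bbP(|J_p|>t)\to0$, the limits are $\cP(\beta^2\xi)$ and $\cE(\xi)$.
\end{thm}

\begin{rem}
For the monomial basis this is the formula of \cite{Kim26}, up to normalization. In general, if $J_p$ is symmetric and $t^{2p}\,\bbP(|J_p|>t)\to c$, then $\bbP(\Lambda_{N,p}\le u)=\exp(-\vartheta_Nu^{-2p})+o(1)$ for $u>0$, where
\[
\vartheta_N=\frac{c\,\gamma_p^{2p}}{2N^p}\sum_i\Bigl[\bigl(\max_B\phi_{p,i}\bigr)^{2p}+\bigl(\max_B(-\phi_{p,i})\bigr)^{2p}\Bigr].
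\]
Thus a critical layer depends on its basis through a single number. For a basis with $\max_i\norm{\phi_{p,i}}_\infty\to0$, the spike disappears even at the critical exponent.
\end{rem}

\begin{cor}[Dependent couplings]\label{cor:block}
Fix $p\ge2$ and let $X_N=N^{-1/2}\sum_{I\in[N]^p}J_I\,x_{i_1}\cdots x_{i_p}$. Assume that the $J_I$ are centered, of variance one, uniformly bounded and pairwise uncorrelated. Assume also that $[N]^p$ is partitioned into blocks whose couplings form independent random vectors. If every block has at most $N(\log N)^{-16p}$ elements, then $F_{N,\beta}(X_N)\to\cP(\beta^2t^p)$ and $\GSE_N(X_N)\to\cE(t^p)$ in probability. There are such couplings, with values $\pm1$ and blocks of size $O(N)$, for which the second limit fails.
\end{cor}

%=========================================================
\section{Background: Gaussian slices and comparison tools}\label{sec:background}
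%=========================================================

From now on we absorb $\beta$ into the Hamiltonian and usually omit the index $N$. The letter $C$ denotes constants that do not depend on $N$, and $N$ is large. For a probability measure $\nu$ on $B$ and a Borel set $Q$, we write
\[
F^\nu_Q(X)=\frac1N\log\int_Qe^{NX}\,\dd\nu .
\]
We omit $Q$ when $Q=B$, and we omit $\nu$ when $\nu=\mu$. For a centered process $Y$ we write $\sd_Y(x,y)=N\,\bbE(Y(x)-Y(y))^2$. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

\subsection{Polynomial estimates}

Write $\partial_uf=\ip u{\nabla f}\in\cH$. The constants in the following estimates depend only on $P$, on the radius of a fixed ball containing $x$ and $y$, and on the constants in the hypotheses.

By the definition of the norm, $\norm{\nabla^jf(x)}_{\rm HS}\le C\norm f$ for all $j\ge0$, and $\sum_{a=1}^N\norm{\partial_af}^2\le P^2\norm f^2$. Integrating the first bound for $\partial_{x-y}f$ along a segment gives
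\begin{equation}\label{eq:shift1}
|f(x)-f(y)|+|\nabla f(x)-\nabla f(y)|\le C\norm{\partial_{x-y}f}.
\end{equation}
The second bound shows that, for a random vector $z$ and a fixed $f$,
\begin{equation}\label{eq:shift2}
\bbE zz^{\mathsf T}\preceq\frac CN\,I\quad\Longrightarrow\quad\bbE\norm{\partial_zf}^2\le\frac{C\norm f^2}N .
\end{equation}

We also use the Markov inequality for polynomials: every iterated derivative of $f$ at $x$ in unit directions is at most $C\norm f_\infty$. It follows by restricting to lines, and it holds for polynomials with values in a normed space. Apply it to the map $x\mapsto X(x)\in L^2(\bbP)$. If $\sup_B\bbE X(x)^2\le s^2/N$, then for $w\in B$,
\begin{equation}\label{eq:gradvar}
\bbE\nabla X(w)\nabla X(w)^{\mathsf T}\preceq\frac{Cs^2}N\,I,\qquad\bbE|\nabla X(w)|^2\le Cs^2,\qquad\bbE\norm X^2\le Cs^2N^P .
\end{equation}
Applying it in both variables of \eqref{L2} shows that a Lindeberg sum satisfies
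\begin{equation}\label{eq:gradiso}
N\,\bbE\nabla X(w)\nabla X(w)^{\mathsf T}=\xi'(|w|^2)I+\xi''(|w|^2)ww^{\mathsf T}+o(1)
\end{equation}
in operator norm, uniformly in $w\in B$.

Finally, let $W_f$ be finitely many norms of Hilbert-space-valued polynomials of degree at most $d$ in a Gaussian vector. Then
\begin{equation}\label{eq:max}
\max_f\bbE W_f^2\le C,\quad\sum_f\bbE W_f^2\le N^C\quad\Longrightarrow\quad\bbE\max_fW_f\le C(\log N)^{d/2}.
\end{equation}
Indeed, with $r=\log N$, hypercontractivity bounds $\bbE\max_fW_f$ by $r^{d/2}\bigl(\sum_f(\bbE W_f^2)^{r/2}\bigr)^{1/r}$.

\subsection{A recursion for Gaussian slices}

We do not need the explicit form of $\cP$, only the following standard facts. We have $\bbE\norm{G_\xi}_\infty\le C$. Gaussian interpolation gives $|\cP(\xi)-\cP(\tilde\xi)|\le\max_{[-1,1]}|\xi-\tilde\xi|$, and the same bound holds at finite $N$. Hence the convergence to $\cP$ is uniform over bounded sets of mixtures, and it is unaffected by passing to a subspace of codimension $O(\log N)$. By rotation invariance, adding a field $\ip hx$ has the same effect in the limit as adding $|h|^2t$ to the mixture. This effect is nondecreasing in $|h|$, by Jensen's inequality.

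For $q\in[0,1)$ and $0\le a\le\xi'(q)$, define
\[
\xi_{q,a}(t)=\eta_q(t)-a(1-q)t,\qquad\Psi(q,a)=\frac12\log(1-q)+\cP(\xi_{q,a}).
\]
A slice whose center has squared norm $q$ carries an external field of squared length $\xi'(q)$. The quantity $\Psi(q,a)$ is the free energy of this slice after an amount $a$ of the field has been used up.

\begin{lem}[Slice recursion]\label{lem:bellman}
For $q\in[0,1)$ and $0\le a\le a'\le\xi'(q)$,
\begin{equation}\label{eq:bellman}
\Psi(q,a)=\max_{q'\in[q,1)}\Bigl\{\sqrt{(q'-q)(a'-a)}+\Psi(q',a')\Bigr\}.
\end{equation}
In particular, $q\mapsto\Psi(q,0)$ is nonincreasing.
\end{lem}

\begin{proof}
First let $q=a=0$. The limiting free energy of $G_\xi$ equals that of $G_{\xi-a't}(x)+\sqrt{a'}\,x_1$. The coordinate $x_1$ has density proportional to $(1-x_1^2)^{(N-3)/2}$. On the slice $x_1=\pm\sqrt{q'}$, the process $G_{\xi-a't}$ is the model with mixture $\xi_{q',a'}$, plus a constant of variance $O(1/N)$. Its Lipschitz constant is bounded in mean, so Laplace's method gives \eqref{eq:bellman}.

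In general, apply this case to the mixture $\zeta=\xi_{q,a}$. With $r=(q'-q)/(1-q)$ and $\alpha=(a'-a)(1-q)$, we have $\alpha\le\zeta'(0)$, $\zeta_{r,\alpha}=\xi_{q',a'}$, and $r\alpha=(q'-q)(a'-a)$.
\end{proof}

\subsection{Concentration and comparison for light summands}

In this subsection $Y=\sum_ig_i$ is a sum of independent centered random polynomials, each taking finitely many values. The polynomial $M$ is deterministic, and $\nu(Q)>0$.

\begin{lem}[Concentration]\label{lem:conc}
Suppose that $\sup_Q|g_i|\le b$ for all $i$. Let $Z$ be either $F^\nu_Q(M+Y)$ or $\sup_Q|Y|$, and put $s^2=\sup_Q\bbE Y(x)^2+b\,\bbE\norm Y_\infty$. Then
\[
\bbP\bigl(|Z-\bbE Z|>C(s\sqrt t+bt)\bigr)\le Ce^{-t},\qquad t>0 .
\]
\end{lem}

\begin{proof}
We use Talagrand's inequality \cite[Theorem 1.4]{Tal96}. It states that a supremum $Z=\sup_\pi\sum_i\pi(g_i)$ over a countable family of functions with $|\pi(g_i)|\le b$ satisfies
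\[
\bbP(|Z-\bbE Z|\ge u)\le C\exp\Bigl(-\frac u{Cb}\log\Bigl(1+\frac{ub}W\Bigr)\Bigr),\qquad W=\bbE\sup_\pi\sum_i\pi(g_i)^2 .
\]
When the $\pi$ are averages over $Q$, up to sign, symmetrization and contraction give $W\le Cs^2$. This proves the claim for $\sup_Q|Y|$.

By the Gibbs variational principle, $F^\nu_Q(M+Y)=\max_\pi\{\sum_i\pi(g_i)+c(\pi)\}$, where $c$ is deterministic and finitely many probability measures $\pi$ on $Q$ suffice. Split $c(\pi)$ into $n$ equal deterministic summands and let $n\to\infty$. In the limit they contribute nothing to $b$ or $W$.
\end{proof}

\begin{lem}[Comparison]\label{lem:comp}
Suppose that $\osc_Qg_i\le b\le1/N$ for all $i$, and let $G$ be a bounded centered Gaussian process on $Q$. Put $\epsilon=CNb\sup_{Q^2}\sd_Y$. Then
\[
\frac14\inf_{Q^2}(\sd_Y-\sd_G)-\epsilon\ \le\ \bbE F^\nu_Q(M+Y)-\bbE F^\nu_Q(M+G)\ \le\ \frac14\sup_{Q^2}(\sd_Y-\sd_G)+\epsilon .
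\]
\end{lem}

\begin{proof}
We interpolate as in \cite{CH}. Let $\varphi(t)=\bbE F^\nu_Q(M+\sqrt t\,Y+\sqrt{1-t}\,G)$, with $G$ independent of $Y$, and let $\langle\cdot\rangle$ be the corresponding Gibbs average. Gaussian integration by parts gives
\[
\varphi'(t)=\frac1{2\sqrt t}\sum_i\bbE\langle g_i\rangle-\frac14\bbE\langle\sd_G(x,y)\rangle .
\]
Let $\langle\cdot\rangle_{i,s}$ be the Gibbs average in which the coefficient $\sqrt t$ of $g_i$ is replaced by $s$. Then
\[
\langle g_i\rangle=\langle g_i\rangle_{i,0}+\frac N2\int_0^{\sqrt t}\bigl\langle(g_i(x)-g_i(y))^2\bigr\rangle_{i,s}\,\dd s .
\]
These Gibbs measures have densities $e^{O(Nb)}$ with respect to each other, and $\langle\cdot\rangle_{i,0}$ is independent of $g_i$. Hence $\bbE\langle g_i\rangle=e^{O(Nb)}\frac{\sqrt t}2\,\bbE\langle\sd_{g_i}(x,y)\rangle$. Now sum over $i$ and integrate in $t$.
\end{proof}

%=========================================================
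\section{Proof of the main theorems}\label{sec:proof}
%=========================================================

Throughout this section,
\[
L=(\log N)^P,\qquad\rho=AL^{-8},\qquad\Theta=\max_{|m|<1}\{D(m)+\Psi(|m|^2,0)\},
\]
where the constant $A\ge1$ may be enlarged. Note that $L\ge(\log N)^2$ and $|\Theta|\le C$.

Here is the plan. We partition the ball into cells on which all summands are nearly affine. On each cell, only a few summands are too large for Lemma \ref{lem:comp}. We condition on those, and they act as an external field. This field is neither small nor Gaussian, and a single union bound over the finest cells cannot control it. We therefore choose the cell one scale at a time, which makes the field a martingale. Lemma \ref{lem:bellman} then shows that the Gaussian model can match whatever is gained from this field. For the lower bound we follow such a martingale, so that equality holds in \eqref{eq:bellman}.

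\subsection{Discretization and exposure of heavy summands}

Call a sum $X=\sum_if_i$ of independent centered polynomials \emph{discrete} if $\norm{f_i}\le\rho$, if $\sup_B\bbE X(x)^2\le C/N$, and if every value of every $f_i$ has probability at least $N^{-C}$. By \eqref{eq:gradvar}, the set $\cA$ of all these values satisfies
\begin{equation}\label{eq:family}
\max_{f\in\cA}\norm f\le C\rho,\qquad\sum_{f\in\cA}\norm f^2\le N^C .
\end{equation}

\begin{lem}\label{lem:discrete}
A Lindeberg sum $X$ can be realized as $X'+X''$, with $\norm{X''}=\op$, in such a way that the following holds. Conditionally on some auxiliary variables, and outside an event of probability $o(1)$ determined by them, $X'$ is a discrete Lindeberg sum with the same mixture.
\end{lem}

\begin{proof}
Draw $n=N^{4P}$ independent copies of each $f_i$; these are the auxiliary variables. Let $\bar f_i$ be the average of the copies, and realize $f_i$ as a uniform choice among them. Put $X''=\sum_i\bar f_i$ and $X'=\sum_i(f_i-\bar f_i)$. Then $\bbE\norm{X''}^2=\bbE\norm X^2/n\le CN^{-3P}$. The conditional covariance operator of $X'$ differs from the covariance operator of $X$ by an operator whose expected Hilbert--Schmidt norm is at most $(\rho^2\bbE\norm X^2/n)^{1/2}+\bbE\norm X^2/n=o(1/N)$.
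\end{proof}

Until Section \ref{sec:conclusion}, $X$ is discrete. For a convex set $K\subset\cH$, let
\[
p_i(K)=\bbP(f_i\notin K),\qquad\sn(K)=\sum_ip_i(K).
\]
We call the index $i$ \emph{hidden} if $f_i\in K$ and $p_i(K)\le1/2$, and \emph{exposed} otherwise. Let $\cF^K$ be generated by the set of exposed indices and the corresponding values of $f_i$. Put
\[
f_i^K=\bbE[f_i\mid\cF^K],\qquad M^K=\sum_if_i^K .
\]
Given $\cF^K$, the hidden $f_i$ are independent, and each has its original law conditioned on $K$. This conditional law has density at most $2$. If $K'\subset K$, then $\cF^K\subset\cF^{K'}$.

\begin{lem}[Exposure]\label{lem:expose}
Let $K'\subset K$ be convex, and put $Y=X-M^K$, $e_i=f_i^{K'}-f_i^K$ and $\Delta=\sum_ie_i$. Given $\cF^K$, the $e_i$ are independent and centered. They vanish for exposed $i$, lie in $K-K$ for hidden $i$, and have norm at most $2\rho$. Moreover:
\begin{enumerate}[label={\rm(\roman*)},leftmargin=2.5em]
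\item For every linear map $\psi:\cH\to\R^d$,
\[
\bbE\bigl[|\psi\Delta|^2\bigm|\cF^K\bigr]\le\bbE\bigl[|\psi Y|^2\bigm|\cF^K\bigr]\le2\,\bbE|\psi X|^2.
\]
\item A hidden index $i$ becomes exposed for $K'$ with conditional probability at most $2p_i(K')$. If a seminorm $\psi$ is at most $\delta$ on $\cA$, then $\sum_i\bbE[\psi(e_i)^r\mid\cF^K]\le C\,\sn(K')\,\delta^r$ for $r=1,2$.
\item Let $\bbE'$ denote expectation over two fresh copies $f_i',f_i''$ of $f_i$. There are weights $\omega_i=\omega_i(f_i,f_i',f_i'')\in[0,3]$, with $\bbE'\omega_i\le\1\{i\text{ exposed}\}+4p_i(K)$, such that for all linear $\phi,\psi:\cH\to\R^d$,
\[
\Bigl|\bbE\bigl[\ip{\phi Y}{\psi Y}\bigm|\cF^K\bigr]-\bbE\ip{\phi X}{\psi X}\Bigr|^2\le C\,\bbE|\phi X|^2\sum_i\bbE'\bigl[\omega_i\,|\psi(f_i'-f_i'')|^2\bigr].
\]
\end{enumerate}
\end{lem}

\begin{proof}
The first assertions follow from the definitions. Part (i) follows from Jensen's inequality and the density bound.

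For (ii), let $\pi$ be the conditional probability that $i$ becomes exposed. The bound $\pi\le2p_i(K')$ is trivial if $p_i(K')>1/2$, and follows from the density bound otherwise. If $i$ becomes exposed, then $\psi(e_i)\le2\delta$. If it stays hidden, then $e_i$ is $\pi$ times a difference of two points in the convex hull of $\cA$, so $\psi(e_i)\le2\pi\delta$.

For (iii), let $\varrho_i$ be the conditional density of $f_i$ if $i$ is hidden, and let $\varrho_i=0$ otherwise. The difference on the left equals
\[
\frac12\sum_i\bbE'\Bigl[\bigl(\varrho_i(f_i')\varrho_i(f_i'')-1\bigr)\ip{\phi(f_i'-f_i'')}{\psi(f_i'-f_i'')}\Bigr].
\]
Put $\omega_i=|\varrho_i(f_i')\varrho_i(f_i'')-1|$ and apply Cauchy--Schwarz.
\end{proof}

We will choose sets $K_0\supset K_1\supset\cdots$ adaptively. Here $K_0\supset\cA$, and $\cF_0$ is trivial. The set $K_j$ is $\cF_{j-1}$-measurable, $\cF_j$ is generated by $\cF_{j-1}$ and the exposure for $K_j$, and $M_j=\bbE[X\mid\cF_j]$. The event that $K_1,\dots,K_j$ take prescribed values is determined by the exposure for the prescribed value of $K_{j-1}$. On this event, conditioning on $\cF_{j-1}$ or $\cF_j$ is therefore the same as the corresponding non-adaptive conditioning. So Lemma \ref{lem:expose} applies at each step.

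In particular, let $w\in B$ be $\cF_{j-1}$-measurable and let $h=\nabla(M_j-M_{j-1})(w)$. Conditionally, $h$ is a sum of independent centered vectors of length at most $C\rho$. By \eqref{eq:gradvar} and Lemma \ref{lem:expose}(i),
\begin{equation}\label{eq:field}
\bbE[hh^{\mathsf T}\mid\cF_{j-1}]\preceq\frac CN\,I,\qquad\Var\bigl(|h|^2\bigm|\cF_{j-1}\bigr)\le C\Bigl(\rho^2+\frac1N\Bigr).
\end{equation}

\subsection{Cells on which all summands are nearly affine}

\begin{lem}[Affine cells]\label{lem:cells}
Let $\cA\subset\cH$ be a finite family satisfying \eqref{eq:family}, and let $L^3\le k\le N$. There is a partition of $B$ into at most $e^{2k}$ Borel cells $Q$, together with linear maps $v_Q:\cH\to\R^N$, such that for all $f\in\cA$, all $x,x'\in Q$ and all $w,w'\in\conv Q$,
\begin{align}
|f(w)-f(w')|+|\nabla f(w)-v_Q(f)|&\le L\rho/\sqrt k,\label{eq:cell1}\\
|f(x)-f(x')-\ip{v_Q(f)}{x-x'}|&\le L\rho/k,\label{eq:cell2}\\
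|f(x)-f(x')|&\le L|\nabla f(w)|/\sqrt k+L^2\rho/k.\label{eq:cell3}
\end{align}
\end{lem}

The essential point is that the error in \eqref{eq:cell2} is of order $1/k$ and not $1/\sqrt k$.

\begin{proof}
Let $\triangle$ be the Laplacian and put $\tilde f=e^{-\triangle/2k}f$. For $y\in\R^N$ define
\[
v_y(f)=\nabla\tilde f(y),\qquad\ell_y(f;x)=\tilde f(y)+\ip{v_y(f)}{x-y}+k^{-1}\triangle\tilde f(y).
\]
Fix $x\in B$ and let $y=x+g/\sqrt k$, with $g$ standard Gaussian. The operator $e^{-\triangle_g/2}$ sends monomials in $g$ to Hermite polynomials. Taylor expansion of $f$ at $x$ therefore gives $\tilde f(y)=\sum_{j=0}^P\varphi_j(g)$, where $\varphi_j$ lies in the $j$-th Wiener chaos and
\[
\varphi_0=f(x),\qquad\varphi_1=\frac{\ip{\nabla f(x)}g}{\sqrt k},\qquad\bbE\varphi_j^2=\frac{\norm{\nabla^jf(x)}_{\rm HS}^2}{j!\,k^j}\le\frac{C\norm f^2}{k^j}.
\]
Since $(\ip g{\nabla_g}-\triangle_g)\varphi_j=j\varphi_j$, we obtain
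\[
v_y(f)-\nabla f(x)=\sqrt k\sum_{j\ge2}\nabla_g\varphi_j,\qquad\ell_y(f;x)-f(x)=\sum_{j\ge2}(1-j)\varphi_j .
\]
Consider the four quantities
\[
\frac{\norm{\partial_{y-x}f}}{\rho/\sqrt k},\qquad\frac{|v_y(f)-\nabla f(x)|}{\rho/\sqrt k},\qquad\frac{|\ell_y(f;x)-f(x)|}{\rho/k},\qquad\frac{|\tilde f(y)-f(x)|}{|\nabla f(x)|/\sqrt k+\rho/k}.
\]
Each has $L^2$ norm at most $C\min(1,N\norm f/\rho)$. By \eqref{eq:max}, with probability at least $1/2$ they are all at most $L_0=C\sqrt L$, simultaneously for all $f\in\cA$. In that case we call $y$ \emph{good} for $x$.

The density of $\mathcal N(x,I/k)$ with respect to $\mathcal N(0,I/k)$ has second moment at most $e^k$. By Cauchy--Schwarz, a sample from $\mathcal N(0,I/k)$ is good for $x$ with probability at least $e^{-k}/4$. Take $\lceil4N^2e^k\rceil\le e^{2k}$ independent samples and a $1/N$-net of $B$ with at most $(3N)^N$ points. With positive probability, every point of the net has a good sample. After $L_0$ is doubled, every point of $B$ has one. Assign each point to its first good sample $y$. This defines the cells, and we set $v_Q=v_y$.

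The bound on the first quantity extends to $\conv Q$ by convexity. Together with \eqref{eq:shift1} and the second bound, it gives \eqref{eq:cell1} with $CL_0$ in place of $L$. The third bound gives \eqref{eq:cell2}. The fourth gives \eqref{eq:cell3}, because $|\nabla f(x)|\le|\nabla f(w)|+CL_0\rho/\sqrt k$.
\end{proof}

\subsection{Adaptive chaining}\label{sec:chain}

In this subsection $\nu$ is any probability measure on $B$, and \eqref{L2} is not used. Put
\[
k_j=2^jL^3,\qquad b_j=\frac1{L^2k_j},\qquad\lambda_j=\frac1{L^3\sqrt{k_j}} .
\]
Let $R$ be the largest index with $k_R\le N/L$. Then $R\le2\log N=o(L)$ and $Nb_R\le2/L$.

Apply Lemma \ref{lem:cells} to $\cA\cup\{\rho D\}$ with $k=k_1,\dots,k_R$, and let $\cQ_j$ be the common refinement of the first $j$ partitions. Then $|\cQ_j|\le e^{4k_j}$, and the cells of $\cQ_j$ satisfy \eqref{eq:cell1}--\eqref{eq:cell3} with $k=k_j$. The cells form a tree with root $B$. We write $Q^-$ for the parent of $Q$, and $w_Q$ for the point of least norm in $\conv Q$.

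Define convex sets by $K(B)=\{\norm f\le\rho\}$ and, for $Q\in\cQ_j$,
\[
K(Q)=K(Q^-)\cap\Bigl\{f:\ \sup_Q|f|\le b_j,\ \sup_{\conv Q}|\nabla f|\le\lambda_j\Bigr\}.
\]
The elements of $K(B)$ satisfy these two bounds with $j=0$. Fix $x\in Q$. By \eqref{eq:cell1} and \eqref{eq:cell3}, every $f\in\cA$ with $|f(x)|\le b_j/4$ and $|\nabla f(x)|\le\lambda_j/2$ satisfies the two bounds at level $j$. Chebyshev's inequality and \eqref{eq:gradvar} now give
\begin{equation}\label{eq:count}
\sn(K(Q))\le C\sum_{l\le j}\Bigl(\frac1{Nb_l^2}+\frac1{\lambda_l^2}\Bigr)\le CL^6k_j .
\end{equation}

Write $M^Q=M^{K(Q)}$ and $\Delta^Q=M^Q-M^{Q^-}$. Lemma \ref{lem:expose}(ii), \eqref{eq:cell1} and \eqref{eq:count} show that, for $w\in\conv Q$,
\begin{equation}\label{eq:slope}
\bbE\bigl[|\nabla\Delta^Q(w)-v_Q(\Delta^Q)|^2\bigm|\cF^{K(Q^-)}\bigr]\le CL^8\rho^2,\qquad\bbE|\nabla M^Q(w)-v_Q(M^Q)|^2\le CL^8\rho^2 .
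\end{equation}
To each cell we attach two deterministic quantities,
\[
\theta(Q)=\bbE|\nabla M^Q(w_Q)|^2,\qquad\Sigma(Q)=N\,\bbE\,v_Q(M^Q)v_Q(M^Q)^{\mathsf T}.
\]
By Jensen's inequality, $\theta(Q)\le\bbE|\nabla X(w_Q)|^2$.

We now descend the tree, starting from $Q_0=B$. Let $Q_j$ be a child of $Q_{j-1}$ that maximizes $\bbE[F^\nu_Q(X+D)\mid\cF_{j-1}]$, and then expose with $K_j=K(Q_j)$. Set
\[
w_j=w_{Q_j},\qquad V_j=\operatorname{span}(w_1,\dots,w_j),\qquad h_j=\nabla(M_j-M_{j-1})(w_j),\qquad h=\sum_{j=1}^Rh_j .
\]
Finally, split $Q_R$ into at most $(3N)^R\le e^{k_R}$ pieces, on each of which $\Pi_{V_R}x$ varies by at most $2/N$. Let $Q_*$ be a piece that maximizes $\bbE[F^\nu_Q(X+D)\mid\cF_R]$.

\begin{prop}[Reduction to a martingale field]\label{prop:chain}
With this notation, the following hold.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=2.5em]
\item $\bbE F^\nu(X+D)\le\bbE F^\nu_{Q_*}(X+D)+o(1)\,(1+\bbE\norm X_\infty)$.
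\item $\bbE\sup_{x\in Q_R}|M_R(x)-\ip hx|\to0$.
\item $\bbE\sum_j|\Pi_{V_j}h_j|\to0$ and $\bbE\max_j\bigl||h_1+\dots+h_j|^2-\theta(Q_j)\bigr|\to0$.
\item Let $Y=X-M_R$, and compute $\sd_Y$ conditionally on $\cF_R$. Uniformly in $x,y\in Q_R$,
\[
\sd_Y(x,y)=\sd_X(x,y)-\ip{x-y}{\Sigma(Q_R)(x-y)}+\op .
\]
\end{enumerate}
\end{prop}

\begin{proof}
(i) We have $F^\nu_{Q_{j-1}}\le\max_QF^\nu_Q+4k_j/N$, where $Q$ ranges over the children of $Q_{j-1}$ of positive measure. Given $\cF_{j-1}$, the summands of $X-M_{j-1}$ are bounded by $2b_{j-1}$ on $Q_{j-1}$. Apply Lemma \ref{lem:conc} conditionally, with a union bound over the children. Since $\bbE\norm{X-M_{j-1}}_\infty\le2\bbE\norm X_\infty$ and $k_jb_{j-1}=2/L^2$, this gives
\[
\bbE F^\nu_{Q_{j-1}}(X+D)\le\bbE F^\nu_{Q_j}(X+D)+C\Bigl(\sqrt{k_j/N}+L^{-1}\sqrt{\bbE\norm X_\infty}+L^{-2}\Bigr).
\]
The same bound, with $j=R$, holds for the passage from $Q_R$ to $Q_*$. Now sum over $j$, using $k_R\le N/L$ and $R=o(L)$.

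(ii) Let $\Delta=M_j-M_{j-1}$ and $v=v_{Q_j}(\Delta)$, and choose an $\cF_{j-1}$-measurable point $x_j\in Q_j$. For $x\in Q_j$,
\[
\Delta(x)-\ip{h_j}x=\bigl[\Delta(x)-\Delta(x_j)-\ip v{x-x_j}\bigr]+\ip{v-h_j}{x-x_j}+\bigl[\Delta(x_j)-\ip{h_j}{x_j}\bigr].
\]
By \eqref{eq:cell2}, \eqref{eq:count} and Lemma \ref{lem:expose}(ii) with $r=1$, the first term has expected supremum at most $CL^6k_j\cdot L\rho/k_j\le C/L$. The second contributes at most $CL^4\rho$, by \eqref{eq:slope}. The third contributes at most $C/\sqrt N$, by Lemma \ref{lem:expose}(i). The sum over $j$ is $O(R/L)$.

(iii) The space $V_j$ is $\cF_{j-1}$-measurable. Put $\kappa_j=\bbE[|h_j|^2\mid\cF_{j-1}]$. By \eqref{eq:field},
\[
\bbE|\Pi_{V_j}h_j|^2\le\frac{CR}N,\qquad\bbE\ip{h_l}{h_j}^2\le\frac CN\quad(l<j),\qquad\bbE\bigl(|h_j|^2-\kappa_j\bigr)^2\le C\rho^2 .
\]
It remains to compare $\kappa_1+\dots+\kappa_j$ with $\theta(Q_j)$.

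For a fixed $Q\in\cQ_j$, let $\kappa^Q=\bbE[|\nabla\Delta^Q(w_Q)|^2\mid\cF^{K(Q^-)}]$, so that $\kappa_j=\kappa^{Q_j}$. This is a sum of independent variables with values in $[0,4\lambda_{j-1}^2]$, and its mean is at most $C$. Bernstein's inequality and a union bound give
\[
\bbE\max_{Q\in\cQ_j}|\kappa^Q-\bbE\kappa^Q|\le C\lambda_{j-1}\sqrt{k_j}\le CL^{-3}.
\]
Next, let $Q'$ range over $Q$ and its ancestors other than the root. By \eqref{eq:slope}, we have $\bbE\kappa^{Q'}=\bbE|\nabla\Delta^{Q'}(w_Q)|^2+O(L^4\rho)$. By orthogonality of martingale differences, the main terms add up to $\theta(Q)$. All the errors remain $o(1)$ after summation over the levels.

(iv) Fix $Q\in\cQ_R$ and $x,y\in Q$. The value of $\sd_{X-M^Q}(x,y)$, computed conditionally on $\cF^{K(Q)}$, is a sum of independent variables with values in $[0,4Nb_R^2]$. Its mean is $\sd_X(x,y)-\sd_{M^Q}(x,y)\le C$, and $Nb_R^2\le4/(NL^2)$. Apply Bernstein's inequality, with a union bound over the $e^{CN\log N}$ choices of $Q$ and of $x,y$ in a $1/N$-net of $Q$. The largest deviation is $O_{\bbP}(\sqrt{\log N}/L)$. This extends to all $x,y\in Q$, because the functions involved are $C$-Lipschitz by \eqref{eq:gradvar} and Lemma \ref{lem:expose}(i).

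Finally, by \eqref{eq:cell2} and Lemma \ref{lem:expose}(ii),
\[
N\,\bbE\bigl(M^Q(x)-M^Q(y)-\ip{v_Q(M^Q)}{x-y}\bigr)^2\le CNL^6k_R(L\rho/k_R)^2\le CL^9\rho^2 .
\]
Hence $\sd_{M^Q}(x,y)=\ip{x-y}{\Sigma(Q)(x-y)}+o(1)$.
\end{proof}

On $Q_R$, the summands of $NY$ are bounded by $1$. For a centered variable $W$ with $|W|\le1$ we have $\bbE e^W\le e^{\bbE W^2}$. Jensen's inequality therefore gives
\begin{equation}\label{eq:crude}
\bbE[F^\nu_{Q_*}(X+D)\mid\cF_R]\le\frac1N\log\nu(Q_*)+\sup_{Q_R}(M_R+D)+2N\sup_B\bbE X(x)^2 .
\end{equation}

\begin{lem}[A priori bound]\label{lem:apriori}
Fix $s>0$. If $X$ is discrete and $\sup_B\bbE X(x)^2\le s^2/N$, then $\bbE\norm X_\infty\le C_Ps+o(1)$ and $\Var\norm X_\infty=o(1)$. The constant $C_P$ depends only on $P$.
\end{lem}

\begin{proof}
By scaling, which only changes $A$, we may take $s=1$. Let $\nu$ be uniform on $B$ and let $D=0$. By Proposition \ref{prop:chain}(iii) and \eqref{eq:gradvar}, $\bbE|h|\le C_P+o(1)$. Proposition \ref{prop:chain}(i)--(ii) and \eqref{eq:crude}, applied to $X$ and to $-X$, give
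\[
\bbE F^\nu(\pm X)\le C_P+o(1)\,(1+\bbE\norm X_\infty).
\]
By the Markov inequality for polynomials, one of $\pm X$ is at least $\norm X_\infty/2$ on a set of $\nu$-measure at least $e^{-C_PN}$. Using Jensen's inequality for the other sign, we get
\[
F^\nu(X)+F^\nu(-X)\ge\frac12\norm X_\infty-C_P-\Bigl|\int X\,\dd\nu\Bigr| .
\]
The last term has mean at most $N^{-1/2}$, so the first claim follows. The second claim follows from Lemma \ref{lem:conc} with $b=C\rho$.
\end{proof}

Thus $\norm{X+D}_\infty$ is bounded in $L^2$. This gives the uniform integrability that we use below to pass from bounds in probability to bounds on expectations.

\subsection{The upper bound}

\begin{prop}\label{prop:upper}
If $X$ is a discrete Lindeberg sum, then $\bbE F(X+D)\le\Theta+o(1)$.
\end{prop}

\begin{proof}
Run the construction of Section \ref{sec:chain} with $\nu=\mu$, and fix a small $\tau>0$. By Proposition \ref{prop:chain}(i) and Lemma \ref{lem:apriori}, it suffices to show that
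\[
\Phi:=\bbE[F_{Q_*}(X+D)\mid\cF_R]\le\Theta+\tau+\op .
\]

\emph{Step 1: constraints on the field.}
Choose $x_*\in Q_*\cap S$ and put
\[
q_j=|\Pi_{V_j}x_*|^2,\qquad a_j=|\Pi_{V_j}h|^2,\qquad V=V_R,\qquad z=\Pi_Vx_*,\qquad q=q_R .
\]
Since $w_j$ is the point of least norm in a convex set containing $x_*$, we have $\ip{x_*}{w_j}\ge|w_j|^2$. Hence $q_j\ge|w_j|^2$, and \eqref{eq:gradiso} gives $\theta(Q_j)\le\xi'(q_j)+o(1)$. By Proposition \ref{prop:chain}(iii), the vectors $h_l$ with $l>j$ contribute $\op$ to $\Pi_{V_{j+1}}h$. Therefore, uniformly in $j$,
\begin{equation}\label{eq:constraints}
a_1=\op,\qquad a_{j+1}\le\xi'(q_j)+\op,\qquad|h|^2=\theta(Q_R)+\op .
\end{equation}

Under $\mu$, the variable $|\Pi_Vx|^2$ has a Beta law, and $\dim V\le2\log N$. Hence
\[
\frac1N\log\mu(Q_*)\le\frac12\log\max(1-q,\tau)+o(1).
\]
If $q>1-\tau$, then \eqref{eq:crude} gives $\Phi\le\frac12\log\tau+C+\op$, which suffices for small $\tau$. From now on we assume $q\le1-\tau$.

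\emph{Step 2: the exposed field is missing from the hidden part.}
Let $\Sigma'$ be obtained from $\Sigma=\Sigma(Q_R)$ by lowering every eigenvalue larger than $\xi'(q)$ to $\xi'(q)$. We claim that
\begin{equation}\label{eq:trace}
N^{-1}\Tr\Sigma'\ge\theta(Q_R)-o(1).
\end{equation}
Regard $Q=Q_R$ as fixed, and work in an eigenbasis of $\Sigma$, with eigenvalues $s_a^2$. Put $t_a^2=N\,\bbE(\partial_aM^Q(w_Q))^2$, so that $\sum_at_a^2=N\theta(Q)$. By \eqref{eq:slope}, $\sum_a(s_a-t_a)^2=o(N)$. By \eqref{eq:gradiso} and Jensen's inequality, $t_a^2\le\xi'(q)+C(w_Q)_a^2+o(1)$. Hence
\[
\sum_a\min(s_a^2,\xi'(q))\ge\sum_a\min(t_a^2,\xi'(q))-o(N)\ge N\theta(Q)-o(N),
\]
which is \eqref{eq:trace}.

\emph{Step 3: Gaussian comparison.}
For $x\in Q_*\cap S$, let $u=\Pi_{V^\perp}x/|\Pi_{V^\perp}x|$, so that $x=z+\sqrt{1-q}\,u+o(1)$. Let $\zeta=\xi_{q,\xi'(q)}$, and let $g$ be an independent centered Gaussian vector with covariance $(\xi'(q)I-\Sigma')/N$. The process $G(x)=G_\zeta(u)+\sqrt{1-q}\,\ip gu$ satisfies
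\[
\sd_G(x,y)=2\xi(1)-2\xi(\ip xy)-\ip{x-y}{\Sigma'(x-y)}+o(1).
\]
Since $\Sigma'\preceq\Sigma$, Proposition \ref{prop:chain}(iv) and \eqref{L2} give $\sd_Y\le\sd_G+\op$ on $Q_*\cap S$. By Lemma \ref{lem:comp} with $b=4b_R$, we may replace $Y$ by $G$ in an upper bound for $\Phi$.

On $Q_*$ we have $M_R(x)=\ip hx+\op$. We also have $D(x)=D(w_1)+o(1)$, by \eqref{eq:cell1} for $\rho D$ at level $1$. Under $\mu$, the direction $u$ is uniform on $S\cap V^\perp$ and independent of $\Pi_Vx$. Enlarge $Q_*$ to $\{x:|\Pi_Vx-z|\le2/N\}$. This gives
\[
\Phi\le D(w_1)+\ip hz+\frac12\log(1-q)+\frac1N\bbE_{g,G_\zeta}\log\int_{S\cap V^\perp}e^{N(G_\zeta(u)+\sqrt{1-q}\ip{h+g}u)}\,\dd u+\op,
\]
where $\dd u$ is the uniform probability measure. By \eqref{eq:constraints} and \eqref{eq:trace},
\[
|\Pi_{V^\perp}(h+g)|^2=|h|^2-a_R+\xi'(q)-N^{-1}\Tr\Sigma'+\op\le\xi'(q)-a_R+\op .
\]
Let $\Psi^\tau$ be the function $\Psi$ for the mixture $\xi(t)+\tau t$. We conclude that, with high probability,
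\begin{equation}\label{eq:almost}
\Phi\le D(w_1)+\ip hz+\Psi^\tau(q_R,a_R)+\op .
\end{equation}

\emph{Step 4: the slice recursion.}
Decompose $V$ into $V_1$ and the spaces $V_{j+1}\cap V_j^\perp$. Cauchy--Schwarz in each of them gives
\[
\ip hz\le\sqrt{a_1}+\sum_{j=1}^{R-1}\sqrt{(q_{j+1}-q_j)(a_{j+1}-a_j)} .
\]
By \eqref{eq:constraints}, with high probability $a_1\le\tau$ and $a_{j+1}\le\xi'(q_j)+\tau$ for all $j$. So Lemma \ref{lem:bellman} applies to $\Psi^\tau$ at every step, and
\[
\ip hz+\Psi^\tau(q_R,a_R)\le\sqrt{a_1}+\Psi^\tau(q_1,a_1)\le\sqrt{a_1}+\Psi^\tau(|w_1|^2,0).
\]
Since $\Psi^\tau(\cdot,0)\le\Psi(\cdot,0)+\tau$, the right-hand side of \eqref{eq:almost} is at most $\Theta+\tau+\op$.
\end{proof}

\subsection{The matching lower bound}

\begin{prop}\label{prop:lower}
If $X$ is a discrete Lindeberg sum, then $\bbE F(X+D)\ge\Theta-o(1)$.
\end{prop}

\begin{proof}
Fix $\tau>0$; constants may now depend on $\tau$. We use a new exposure sequence, with $K_0=\cH$ and threshold $\lambda=1/(L^2\sqrt N)$.

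\emph{Step 1: a walk along the exposed fields.}
Let $m_0$ attain $\Theta$, and put $q_0=|m_0|^2$ and $a_0=0$. Suppose that $m_t\in B$, $q_t$ and $a_t\le\xi'(q_t)$ have been defined and are $\cF_t$-measurable. Expose with $K_{t+1}=K_t\cap\{f:|\nabla f(m_t)|\le\lambda\}$, and put
\[
\Delta=\sum_ie_i=M_{t+1}-M_t,\qquad h=\nabla\Delta(m_t),\qquad\kappa_t=\bbE[|h|^2\mid\cF_t].
\]
If $\kappa_t\le\tau$, stop and set $T=t$. Otherwise let $a_{t+1}=\min(a_t+\kappa_t,\xi'(q_t))$, let $q_{t+1}$ be a maximizer in \eqref{eq:bellman} for $(q,a,a')=(q_t,a_t,a_{t+1})$, and move to
\[
m_{t+1}=m_t+uh,\qquad u=\sqrt{(q_{t+1}-q_t)/\kappa_t}\le\tau^{-1/2}.
\]
We abandon the construction if $m_{t+1}\notin B$.

By \eqref{eq:bellman} and Cauchy--Schwarz, $\Psi(q_t,a_t)\ge\Psi(q_0,0)-\sqrt{\xi'(1)}\ge-C$. Hence $q_t$ is bounded away from $1$. For bounded $t$, Chebyshev's inequality gives $\sn(K_t)\le CL^4N$. By Lemma \ref{lem:expose}(ii),
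\begin{equation}\label{eq:few}
\bbE\#\{i\text{ exposed at time }t\}\le CL^4N,\qquad\bbE\norm{M_t}^2\le CL^4N\rho^2 .
\end{equation}

\emph{Step 2: three invariants.}
Let $\sv_t(w)=\bbE[|\nabla(X-M_t)(w)|^2\mid\cF_t]$. We show by induction that, for each fixed $t$ and on the event that $m_t$ is defined,
\begin{align}
|m_t|^2&=q_t+\op,\label{eq:I1}\\
(D+M_t)(m_t)+\Psi(q_t,a_t)&=\Theta+\op,\label{eq:I2}\\
\sv_t(m_t)&=\xi'(q_t)-a_t+\op.\label{eq:I3}
\end{align}
These hold for $t=0$, the last one by \eqref{eq:gradiso}. Assume that they hold at time $t$. Given $\cF_t$, the variable $\sv_{t+1}(m_t)$ is a sum of independent terms in $[0,C\rho^2]$, and its mean is $\sv_t(m_t)-\kappa_t$. Hence
\begin{equation}\label{eq:I4}
\sv_{t+1}(m_t)=\xi'(q_t)-a_t-\kappa_t+\op .
\end{equation}
Suppose that the walk does not stop at $t$. The left side of \eqref{eq:I4} is nonnegative, so $a_{t+1}=a_t+\kappa_t+\op$. By \eqref{eq:field}, $|h|^2=\kappa_t+\op$ and $\ip h{m_t}=\op$. This proves \eqref{eq:I1} at time $t+1$. In particular, the construction is abandoned with probability $o(1)$.

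We turn to \eqref{eq:I2}. By \eqref{eq:shift1}, \eqref{eq:shift2} and \eqref{eq:few}, $(D+M_t)(m_{t+1})=(D+M_t)(m_t)+\op$. In view of \eqref{eq:bellman}, it remains to prove that
\begin{equation}\label{eq:gain}
\Delta(m_{t+1})=u\kappa_t+\op .
\end{equation}
The difficulty is that $h$ depends on $\Delta$. Fix $n$, and assign the indices independently and uniformly to $n$ groups. This gives decompositions $\Delta=\sum_l\Delta_l$ and $h=\sum_lh^l$, where $h^l=\nabla\Delta_l(m_t)$.

Given $\cF_t$, each $\Delta_l$ is a discrete sum whose variance is at most $C/(nN)$ on $B$. By Lemma \ref{lem:apriori}, $\max_l\norm{\Delta_l}_\infty\le Cn^{-1/2}+\op$. Now condition also on the groups. As in \eqref{eq:field}, $\sum_l|h^l|^2=\kappa_t+\op$. The point $y_l=m_t+u(h-h^l)$ is independent of $\Delta_l$, so \eqref{eq:shift1}, \eqref{eq:shift2} and \eqref{eq:few} give
\[
\Delta_l(y_l)=\Delta_l(m_t)+\op=\op,\qquad\nabla\Delta_l(y_l)=h^l+\op .
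\]
Expand $\Delta_l$ to first order at $y_l$, and bound the remainder by the Markov inequality for polynomials. Since $m_{t+1}=y_l+uh^l$, we get
\[
\Delta(m_{t+1})=\sum_l\bigl(u+O(\norm{\Delta_l}_\infty)\bigr)|h^l|^2+\op=u\kappa_t+O(n^{-1/2})+\op .
\]
As $n$ is arbitrary, \eqref{eq:gain} follows.

For \eqref{eq:I3}, apply Lemma \ref{lem:expose}(iii) with $K=K_{t+1}$ and
\[
\phi f=\nabla f(m_{t+1})+\nabla f(m_t),\qquad\psi f=\nabla f(m_{t+1})-\nabla f(m_t).
\]
Write $z_i=\nabla e_i(m_t)$. By \eqref{eq:shift1}, $|\psi f|\le C\norm{\partial_{h-z_i}f}+C|z_i|\norm f$. Given $\cF_t$, the vector $h-z_i$ is independent of $(f_i,f_i',f_i'')$. Therefore \eqref{eq:shift2} and \eqref{eq:few} give
\[
\bbE\sum_i\bbE'\bigl[\omega_i|\psi(f_i'-f_i'')|^2\bigr]\le\frac{C\rho^2}N\,\bbE\sum_i\bbE'\omega_i+C\rho^2\,\bbE\sum_i|z_i|^2\le CL^4\rho^2 .
\]
Consequently
\[
\sv_{t+1}(m_{t+1})-\sv_{t+1}(m_t)=\sv_0(m_{t+1})-\sv_0(m_t)+\op=\xi'(q_{t+1})-\xi'(q_t)+\op .
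\]
Together with \eqref{eq:I4}, this completes the induction.

Every move increases $a_t$ by at least $\tau-\op$. So with high probability the walk stops at a time $T\le1+\xi'(1)/\tau$. We condition on $\cF=\cF_{T+1}$ and write
\[
m=m_T,\qquad q=|m|^2,\qquad M=M_{T+1},\qquad Y=X-M,\qquad\Gamma=\bbE[\nabla Y(m)\nabla Y(m)^{\mathsf T}\mid\cF].
\]
Then $\Gamma\preceq(C/N)I$. Also $(M_{T+1}-M_T)(m)=\op$, by Lemma \ref{lem:expose}(i). So \eqref{eq:I2} and \eqref{eq:I4} give
\begin{equation}\label{eq:end}
(D+M)(m)+\Psi(q_T,a_T)=\Theta+\op,\qquad|\Tr\Gamma-\xi'(q_T)+a_T|\le\tau+\op .
\end{equation}

\emph{Step 3: a Gaussian model on the last slice.}
Let $\nu$ be the uniform measure on the slice $S'=\{x\in S:x-m\in m^\perp\}$. If $m=0$, we take any hyperplane for $m^\perp$. The band of width $N^{-1/2}$ around $S'$ has $\mu$-measure $(1-q)^{N/2}e^{o(N)}$. Hence
\begin{equation}\label{eq:band}
F(X+D)\ge\frac12\log(1-q)+F^\nu(X+D)-o(1)\,(1+\norm{X+D}_\infty).
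\end{equation}
Let $\zeta=\xi_{q,\xi'(q)}$, let $g\sim\mathcal N(0,\Gamma)$ be independent of $G_\zeta$, and define on $S'$
\[
G(x)=\ip g{x-m}+G_\zeta\bigl((x-m)/\sqrt{1-q}\bigr).
\]
In the rest of the proof, expectations involving $G$ are conditional on $\cF$. By \eqref{eq:I1} and \eqref{eq:end},
\begin{equation}\label{eq:gauss}
\frac12\log(1-q)+\bbE F^\nu(G)\ge\Psi(q_T,a_T)-\tau-\op .
\end{equation}

Let $\cA'$ consist of $\cA$ and the polynomial $\rho(D+M)/(1+\norm{D+M})$. Define
\[
U=\Bigl\{x\in S':\ \max_{f\in\cA'}\norm{\partial_{x-m}f}\le L\rho/\sqrt N\Bigr\}.
\]
By \eqref{eq:shift1} and \eqref{eq:few}, $D+M=(D+M)(m)+\op$ uniformly on $U$. We claim that
\[
\bbE F^\nu_U(G)\ge\bbE F^\nu(G)-o(1).
\]

Let $g'$ be the projection of $g$ onto $m^\perp$ if this projection has length at least $1/\log N$, and let $g'=0$ otherwise. Replacing $g$ by $g'$ changes $G$ by at most $1/\log N$. Sample $x$ from the Gibbs measure of the modified model. By rotation invariance of $G_\zeta$,
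\[
x-m=sg'+s'\omega,\qquad|s|\le\log N,\quad|s'|\le1,
\]
where, given $g$, the vector $\omega$ is uniform on the unit sphere of $m^\perp\cap g'^\perp$. By \eqref{eq:shift2} and \eqref{eq:max} with $d=1$, both $\max_f\norm{\partial_{g'}f}$ and $\max_f\norm{\partial_\omega f}$ are $O_{\bbP}(\rho\sqrt{\log N/N})$. Since $L\ge(\log N)^2$, the Gibbs mass of $U$ tends to one in probability. So $F^\nu_U(G)-F^\nu(G)\to0$ in probability, and Gaussian concentration proves the claim.

\emph{Step 4: comparison on one cell.}
Let $r_f(x)=f(x)-f(m)-\ip{\nabla f(m)}{x-m}$. Apply Lemma \ref{lem:cells}, with $k=N/L$, to the family $\cA\cup\{r_f:f\in\cA\}$, and intersect the cells with $U$. There are $e^{o(N)}$ cells. By Gaussian concentration, one of them, say $Q$, satisfies $\bbE F^\nu_Q(G)\ge\bbE F^\nu(G)-o(1)$.

On $U$ we have $|\nabla r_f|\le CL\rho/\sqrt N$, by \eqref{eq:shift1}. So \eqref{eq:cell3} gives
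\[
\osc_Qr_f\le\frac{CL^3\rho}N\quad(f\in\cA),\qquad\osc_Qf\le\frac C{N\sqrt L}\quad(f\in\cA\cap K_{T+1}).
\]
For $x,y\in Q$, let $\psi f=r_f(x)-r_f(y)$ and $\phi f=2\ip{\nabla f(m)}{x-y}+\psi f$. Conditionally on $\cF$,
\[
\sd_Y(x,y)=N\ip{x-y}{\Gamma(x-y)}+N\,\bbE[\phi Y\,\psi Y\mid\cF].
\]
By Lemma \ref{lem:expose}(iii) and \eqref{eq:few}, the last term differs from $N\,\bbE[\phi X\,\psi X]$ by $O_{\bbP}(L^5\rho)$, uniformly in $x$ and $y$. Since $x-y\perp m$, \eqref{L2} and \eqref{eq:gradiso} give
\begin{align*}
N\,\bbE[\phi X\,\psi X]&=\sd_X(x,y)-N\,\bbE\ip{\nabla X(m)}{x-y}^2\\
&=2\xi(1)-2\xi(\ip xy)-\xi'(q)|x-y|^2+o(1),
\end{align*}
where $m$, $x$ and $y$ are held fixed in the expectations. Hence $\sd_Y=\sd_G+\op$ uniformly on $Q^2$. Lemma \ref{lem:comp}, with $b=C/(N\sqrt L)$, now yields
\[
\bbE[F^\nu(X+D)\mid\cF]\ge(D+M)(m)+\bbE F^\nu(G)-\op .
\]
Combining this with \eqref{eq:end}, \eqref{eq:band} and \eqref{eq:gauss}, we obtain $\bbE[F(X+D)\mid\cF]\ge\Theta-\tau-\op$. Take expectations and let $\tau\downarrow0$.
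\end{proof}

\subsection{Conclusion of the proofs}\label{sec:conclusion}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For discrete sums, Propositions \ref{prop:upper} and \ref{prop:lower} give $\bbE F(X+D)=\Theta+o(1)$. Lemmas \ref{lem:conc} and \ref{lem:apriori} give $\Var F(X+D)\to0$. This proves \eqref{eq:mainF} in the discrete case. Lemma \ref{lem:discrete} extends it to all Lindeberg sums, and also shows that $\norm X_\infty=O_{\bbP}(1)$.

A cap of radius $\delta\le1$ has $\mu$-measure at least $(\delta/3)^N$. So every $f\in\cH$ satisfies
\[
0\le\GSE_N(f)-\beta^{-1}F_{N,\beta}(f)\le C\delta\norm f_\infty+\beta^{-1}\log(3/\delta).
\]
For the Gaussian model, this shows that $\beta^{-1}\cP(\beta^2\eta_q)\to\cE(\eta_q)$ uniformly in $q\in[0,1]$. In particular, $q\mapsto\cE(\eta_q)$ is continuous, and it is nonincreasing by Lemma \ref{lem:bellman}. The polynomials $D_N$ are uniformly Lipschitz on $B$. Dividing \eqref{eq:mainF} by $\beta$ and letting $\beta\to\infty$ therefore gives \eqref{eq:mainG}. When $D_N=0$, both maxima are attained at $m=0$.
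\end{proof}

The next proof uses a coordinate-free form of the NIM reduction. Large coefficients occur at random basis elements, and a few random elements of any basis depend essentially on nearly orthogonal subspaces of $\R^N$.

\begin{proof}[Proof of Theorem \ref{thm:basis}]
\emph{Step 1: spike/bulk split.}
Let $\cS$ be the set of indices $\iota=(p,i)$ with $|J_\iota|>L^{-8}b_{N,p}$. For both types of layers, $\bbE|\cS|\le L^C$ and $\max_\iota\norm{f_\iota}=O_{\bbP}(1)$. Moreover, for each $\tau>0$ the number of $\iota$ with $\norm{f_\iota}>\tau$ is $O_{\bbP}(1)$. For type (b), these facts follow from Potter's bounds.

Let $J'_\iota=J_\iota$ for $\iota\notin\cS$. For $\iota\in\cS$, let $J'_\iota$ be a fresh sample of $J_p$ conditioned on $|J_p|\le L^{-8}b_{N,p}$. The $J'_\iota$ are independent, have these conditional laws, and are independent of $\cS$ and $(J_\iota)_{\iota\in\cS}$. For type (a), $\Var J'_\iota\to1$ and $|\bbE J'_\iota|\le L^CN^{1/2-p}$. For type (b), $\bbE J'_\iota=0$ and $N\,\bbE(J'_\iota)^2/b_{N,p}^2\to0$. The last claim is immediate if $\bbE J_p^2<\infty$. Otherwise the expression is at most $N^{1-p+o(1)}$, by Karamata's theorem.

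By \eqref{eq:parseval}, the sum $X'=\sum_\iota\gamma_pb_{N,p}^{-1}(J'_\iota-\bbE J'_\iota)\phi_\iota$ is a Lindeberg sum with mixture $\xi$. The centering terms and the fresh samples contribute $\op$ in Bombieri norm. Hence
\[
\Bigl\lVert X-X'-\sum_{\iota\in\cS}f_\iota\Bigr\rVert=\op .
\]

\emph{Step 2: the spikes do not intersect.}
Define positive semidefinite matrices by $\ip u{W_\iota u}=\norm{\partial_u\phi_\iota}^2$. Then $\Tr W_\iota=p^2$. The sum $\sum_i\norm{\partial_u\phi_{p,i}}^2$ is the squared Hilbert--Schmidt norm of $\partial_u$ on the homogeneous polynomials of degree $p$, so it depends only on $|u|$. Thus the average of $W_{p,i}$ over $i$ is $(p^2/N)I$, for every basis.

Let $\Pi_\iota$ project onto the eigenvectors of $W_\iota$ with eigenvalue at least $N^{-1/4}$. Then $\Pi_\iota\preceq N^{1/4}W_\iota$, and by independence
\[
\bbE\sum_{\iota\ne\iota'\in\cS}\Tr(\Pi_\iota\Pi_{\iota'})\le N^{1/2}\Tr\Bigl[\Bigl(\bbE\sum_{\iota\in\cS}W_\iota\Bigr)^2\Bigr]\le L^CN^{-1/2}.
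\]
So the off-diagonal part of the block matrix $(\Pi_\iota\Pi_{\iota'})_{\iota,\iota'\in\cS}$ has norm $\op$. This proves the first estimate below. The second follows from \eqref{eq:shift1}, which gives $|f_\iota(x)-f_\iota(\Pi_\iota x)|\le CN^{-1/8}\norm{f_\iota}$. Uniformly in $x\in B$,
\begin{equation}\label{eq:nim}
\sum_{\iota\in\cS}|\Pi_\iota x|^2\le|x|^2+\op,\qquad\sum_{\iota\in\cS}|f_\iota(x)-f_\iota(\Pi_\iota x)|=\op .
\end{equation}

\emph{Step 3: spike optimization.}
We have $|f_\iota(\Pi_\iota x)|\le\norm{f_\iota}\,|\Pi_\iota x|^2$. By \eqref{eq:nim}, the spikes with $\norm{f_\iota}\le\tau$ have a sum of sup norm at most $\tau+\op$. The sum $D$ of the other spikes satisfies $\norm D=O_{\bbP}(1)$ and is independent of $X'$. So Theorem \ref{thm:main} applies to $X'+D$, conditionally on $D$.

The functions $\frac12\log(1-q)+\cP(\beta^2\eta_q)$ and $\cE(\eta_q)$ are nonincreasing in $q$, and $\tau$ is arbitrary. It therefore remains to show that, uniformly in $q\in[0,1]$,
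\[
\max_{|m|^2\le q}\sum_{\iota\in\cS}f_\iota(m)=E_N(q)+\op .
\]
By homogeneity, $f_\iota(\Pi_\iota m)\le E_N(|\Pi_\iota m|^2)$. The function $E_N$ is nondecreasing and convex with $E_N(0)=0$, so it is superadditive. The upper bound now follows from \eqref{eq:nim}.

For the lower bound, choose $\iota$ and $x$ with $|x|^2\le q$ and $f_\iota(x)=E_N(q)$. If $\iota\notin\cS$, then $E_N(q)=o(1)$ and we take $m=0$. Otherwise take $m=\Pi_\iota x$. By \eqref{eq:nim}, $f_\iota(m)=E_N(q)+\op$ and $\sum_{\iota'\ne\iota}|\Pi_{\iota'}m|^2=\op$, so the other spikes are negligible at $m$.

Finally, if $t^{2p}\,\bbP(|J_p|>t)\to0$, then $\Lambda_{N,p}\le\max_i\norm{f_{p,i}}=\op$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:block}]
Take one summand for each block. Symmetrizing a tensor does not increase its Hilbert--Schmidt norm, so a block of size $n$ gives a summand of norm at most $C\sqrt{n/N}$. This is \eqref{L1} with $P=p$. Condition \eqref{L2} holds exactly, because the couplings are uncorrelated. Now apply Theorem \ref{thm:main}.

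For the counterexample, fix $A>0$ and let $k$ be a power of two with $AN\le k^p<2^pAN$. Choose disjoint sets $I_1,\dots,I_p\subset[N]$ of size $k$. Let $\chi_l\in\{\pm1\}^{I_l}$, $1\le l\le p$, be independent uniform rows of a Hadamard matrix, and let $\varepsilon$ be an independent sign. On the block $I_1\times\dots\times I_p$, put $J_I=\varepsilon\chi_1(i_1)\cdots\chi_p(i_p)$. Let all other couplings be independent signs. The couplings are then pairwise uncorrelated.

At the unit vector $(\varepsilon\chi_1+\chi_2+\dots+\chi_p)/\sqrt{pk}$, the large block contributes at least $\sqrt A\,p^{-p/2}$ to $X_N$. The other couplings contribute $O_{\bbP}(N^{-1/2})$. For large $A$, the total exceeds $\cE(t^p)+1$ with high probability.
\end{proof}

\begin{rem}[The role of isotropy]
The proof does not show that the landscape is locally Gaussian. On a given cell, the field $h$ may have length of order one and be supported on very few coordinates. What we show is that the variance carried by $h$ is missing from the hidden part of the Hamiltonian, and that each increment of $h$ is nearly orthogonal to the directions already fixed. For an isotropic covariance, these two facts suffice for the comparison with the Gaussian model. Proposition \ref{prop:chain} holds without \eqref{L2}, but we do not know whether universality does when $P\ge3$.
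\end{rem}

\begin{thebibliography}{99}

\bibitem{AA} I.~Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580.

\bibitem{BGJLR} A.~S. Bandeira, S.~Gopi, H.~Jiang, K.~Lucca, and T.~Rothvoss. A geometric perspective on the injective norm of sums of random tensors. arXiv:2411.10633.

\bibitem{Boe} M.~T. Boedihardjo. Injective norm of random tensors with independent entries. arXiv:2412.21193.

\bibitem{Bol} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325 (2014).

\bibitem{BvH} T.~Brailovskaya and R.~van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34 (2024).

\bibitem{CH} P.~Carmona and Y.~Hu. Universality in Sherrington--Kirkpatrick's spin glass model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42 (2006).

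\bibitem{Cha} S.~Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34 (2006).

\bibitem{Chen} W.-K. Chen. The Aizenman--Sims--Starr scheme and Parisi formula for mixed $p$-spin spherical models. \emph{Electron. J. Probab.} 18 (2013).

\bibitem{CS} A.~Crisanti and H.-J. Sommers. The spherical $p$-spin interaction spin glass model: the statics. \emph{Z. Phys. B} 87 (1992).

\bibitem{DM} S.~Dartois and B.~McKenna. A moment-based approach to the injective norm of random tensors. arXiv:2603.01342.

\bibitem{EMS} A.~El Alaoui, A.~Montanari, and M.~Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.} 49 (2021).

\bibitem{FKS} J.~Friedman, J.~Kahn, and E.~Szemer\'edi. On the second eigenvalue of random regular graphs. \emph{Proc. 21st ACM STOC} (1989).

\bibitem{Kim25} T.~Kim. Heavy-tailed mixed $p$-spin spherical model: breakdown of ultrametricity and failure of the Parisi formula. Preprint, 2025.

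\bibitem{Kim26} T.~Kim. A sharp universality dichotomy for the free energy of spherical spin glasses. arXiv:2601.08599.

\bibitem{Lat} R.~Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.} 34 (2006).

\bibitem{LP} K.~Lucca and L.~Pesenti. Norm bounds for sparse random tensors and spectral gap of random hypergraphs. arXiv:2607.07308.

\bibitem{SS} M.~Sawhney and M.~Sellke. Free energy universality of spherical spin glasses. arXiv:2408.13701.

\bibitem{Sub} E.~Subag. Free energy landscapes in spherical spin glasses. \emph{Duke Math. J.} 173 (2024).

\bibitem{Tal96} M.~Talagrand. New concentration inequalities in product spaces. \emph{Invent. Math.} 126 (1996).

\bibitem{Tal06} M.~Talagrand. Free energy of the spherical mean field model. \emph{Probab. Theory Related Fields} 134 (2006).

\bibitem{ZR} W.~Zou and G.~Reeves. Free energy universality in tensor estimation via generic chaining. arXiv:2605.30636.

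\end{thebibliography}

\end{document}
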